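# Differentially Private Hierarchical Heavy Hitters in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biswas, Cormode, Kanza, Srivastava and Zhou showed that the hierarchical heavy hitters (HHH) of one tree can be released privately with error logarithmic in its height. We study records with $d\ge2$ hierarchical attributes, under the standard overlap rule, where one record can support many heavy hitters at once. For fixed $d$, heights $h_1\ge\dots\ge h_d$, privacy parameter $\varepsilon\le1$ and threshold $\tau\ge1/\varepsilon$, we give an $(\varepsilon,\delta)$-private algorithm with error

$$\tilde O\left(\min\left\{\frac{\sqrt{h_2h_3\cdots h_{d-1}}}{\varepsilon},\ \sqrt{\frac{\tau}{\varepsilon}}\right\}\right).$$

For $n$ records and failure probability $\beta$, the hidden factor is polynomial in $\log(n/\beta\delta)$ and in $\log^*$ of the domain size. The bound is optimal up to that factor in the worst case over hierarchies of the given heights, provided $n\ge2\tau^3$, $\delta\le\varepsilon/100$ and $\beta\le1/10$. The tallest and the shortest hierarchy do not appear in the product, so two-dimensional HHH can be released with polylogarithmic error. In three dimensions HHH can require error $\Omega(n^{1/6})$, although all unconditional counts can still be released with polylogarithmic error.

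## 1 Introduction

A prefix is a *hierarchical heavy hitter* if it has at least $\tau$ records left after we discount those explained by heavy hitters below it [9]. The central application is network monitoring, where a record has at least two hierarchical attributes, a source and a destination. An operator who wants to know which subnets exchange heavy traffic needs the HHH of a product of two trees [10, 24]. Adding the port or the time of day gives a third tree. Such records are confidential, so we would like to release the answer with differential privacy (DP).

Biswas et al. [2] introduced DP-HHH and restricted their study to one tree (see their footnote 7). Their analysis uses the fact that a record is counted by at most one selected node. In a product of trees this is false. A packet can be counted both by a (source /24, destination /8) pair and by a (source /8, destination /24) pair, because neither contains the other. With $d$ trees of height $h$, the selected nodes that count one record form an antichain, and antichains above a record have up to $\Theta(h^{d-1})$ nodes. Composition over them suggests error $h^{(d-1)/2}$, which is polynomial already for source–destination data.

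We show that the right exponent is $(d-2)/2$. The second dimension costs only logarithmic factors, and from the third dimension onwards a polynomial cost is unavoidable.

### 1.1 Related work

#### *1.1.1 Multi-Dimensional HHH*

Cormode et al. [10] defined the multi-dimensional problem. We use their *overlap rule*, as formulated by Mitzenmacher, Steinke and Thaler [24]. Hershberger et al. [20] proved space lower bounds for deterministic streaming algorithms that avoid false positives. Mitzenmacher et al. give an inclusion–exclusion formula for residual counts in two dimensions, and observe that it fails in three. That formula can have many terms, so it does not turn accurate counts into comparably accurate residual counts. None of these works considers privacy.

#### *1.1.2 Private Counting*

On one tree, Biswas et al. [2] obtain error $O_{\varepsilon,\delta}(\log h)$ for HHH. The simpler task of finding the nodes of large *unconditional* count has been solved with error $O_{\varepsilon,\delta}(\log h)$ when $n/\tau$ is bounded [17], then $\tilde O_{\varepsilon,\delta}(\sqrt{\log h})$ [22], and then $O_{\varepsilon,\delta}(\log\log h)$ [1]. Lebeda and Wu [23] settle that task on complete trees under pure DP. Biswas et al. [2: Section 3.2] suggest that there is a separation between it and HHH.

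On a product of trees, unconditional counts are rectangle queries, for which polylogarithmic error is known [13]. We know of no earlier private algorithm or lower bound for residual counts on a product. Per-record charging [21, 7] and private multiplicative weights [19] give natural baselines, with errors roughly $\sqrt{h_2\cdots h_d}/\varepsilon$ and $\sqrt{n/\varepsilon}$ respectively.

### 1.2 Our results

Throughout, $d\ge2$ is fixed and constants may depend on it. The domain $\mathcal H$ is a product of trees of heights $h_1\ge\dots\ge h_d\ge1$, and $n\ge2$ is a public upper bound on the number of records. We assume that $\varepsilon\in(0,1]$, that $\beta,\delta\in(0,1/2]$, and that $\tau$ is an integer with $1/\varepsilon\le\tau\le n$. Put

$$W:=h_2h_3\cdots h_{d-1},\qquad \Lambda:=\ln\frac{n}{\beta\delta}+\log^*|\mathcal H|,$$

so that $W=1$ when $d=2$. An algorithm has *error* $\alpha$ if, with probability $1-\beta$, every selected node has residual count at least $\tau-\alpha$ and every other node has residual count at most $\tau+\alpha$.

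#### *1.2.1 Algorithms*

**Theorem 1.2.1 (Upper Bound)** For every such $\mathcal H$ there is an $(\varepsilon,\delta)$-DP algorithm for HHH with error

$$\alpha=O\left(\Lambda^{5d/2+1}\cdot\frac{\sqrt{\min\{W,\varepsilon\tau\}}}{\varepsilon}\right).$$

With $W$ in place of the minimum, the algorithm can also estimate, to within $\alpha$, the residual count of every selected node and the unconditional count of every node.

For $d=2$ the error is $O(\Lambda^6/\varepsilon)$, so the hierarchies enter only through $\log^*|\mathcal H|$.

#### *1.2.2 Lower Bounds*

The lower bounds hold even for algorithms that release the selected set and no counts. Call a tree *branching* if every internal node has at least two children.

**Theorem 1.2.2 (Lower Bound)** Let $\delta\le\varepsilon/100$, $\beta\le1/10$ and $n\ge2\tau$. Suppose the trees are branching and the last one has $\nu$ disjoint pairs of sibling leaves. Every $(\varepsilon,\delta)$-DP algorithm for HHH has error

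$$\alpha=\Omega\left(\frac1\varepsilon\sqrt{\min\left\{W,\ \varepsilon\tau,\ \sqrt{n/\tau},\ \nu\right\}}\right).$$

For any heights we can make $\nu\ge W$ by taking the last tree wide. Complete binary trees of equal height also have $\nu=\Omega(W)$. On these domains the two theorems match up to $\Lambda^{O(1)}$ whenever $n\ge2\tau\min\{W,\varepsilon\tau\}^2$, and in particular whenever $n\ge2\tau^3$.

The next result covers thresholds as large as a constant fraction of $n$.

**Theorem 1.2.3 (Large Thresholds)** Let $d\ge4$ be even, $\delta\le\varepsilon/100$, $\beta\le1/10$ and $n\ge3\tau$. On any product of $d$ branching trees of height $h$, every $(\varepsilon,\delta)$-DP algorithm for HHH has error

$$\alpha=\Omega\left(\frac1\varepsilon\sqrt{\min\left\{h^{d-2},\ \sqrt{\varepsilon\tau}\right\}}\right).$$

**Corollary 1.2.4 (Separation)** Let $\varepsilon=1$, $\beta=1/10$ and $n^{-\log n}\le\delta\le1/100$.

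1. On three complete binary trees of height $\lceil n^{1/3}\rceil$, HHH with $\tau=\lceil n^{1/3}\rceil$ requires error $\Omega(n^{1/6})$.
2. On four complete binary trees of height $\lceil n^{1/4}\rceil$, HHH with $\tau=\lfloor n/3\rfloor$ requires error $\Omega(n^{1/4})$.

On both domains all unconditional counts, and hence the heavy nodes, can be released with error $\mathrm{polylog}(n)$.

The corollary follows by substitution in the three theorems. So in three dimensions a separation of the kind suggested in [2] holds, and it is exponential. We do not prove a separation on a single tree.

Our results are asymptotic and concern the offline setting. We have not optimised the logarithmic factors. For $d\ge3$ and $n<2\tau\min\{W,\varepsilon\tau\}^2$, our bounds determine the error only in part.

**Section 2** gives the definitions. **Section 3** proves the bound in terms of $W$, and **Section 4** the bound in terms of $\tau$. **Section 5** proves the lower bounds.

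## 2 Prelims and Problem Statement

### 2.1 General Notation

We write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for the all-ones vector, and $e_j$ for the $j$th unit vector. Vectors are compared coordinatewise. For a multiset or vector $z$, we write $z(R)$ for its total mass on the set $R$.

### 2.2 Differential Privacy Definitions

Two datasets are *neighbours* if one is obtained by adding a record to the other.

**Definition 2.2.1 (Differential Privacy)** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in\mathcal A]\le e^\varepsilon\Pr[M(X')\in\mathcal A]+\delta$ for all neighbours $X,X'$ and all events $\mathcal A$.

We use adaptive basic composition, post-processing and two further standard facts [14].

- Datasets that are $k$ steps apart satisfy the same inequality with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$.
- Let the *privacy loss* $\mathcal L$ be the log-likelihood ratio of a transcript under $X$ against $X'$. If $\Pr_X[\mathcal L>\varepsilon]\le\delta$ for all ordered pairs of neighbours, then the transcript is $(\varepsilon,\delta)$-DP.

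The only other external result we need is the following.

**Theorem 2.2.2 (Interior Point; Cohen et al. [8])** For an ordered domain of size $N$ there is a sample size

$$\mu=O\left(\frac{\log^*N}{\varepsilon}\,\log^2\frac{\log^*N}{\beta\delta}\right)$$

and an algorithm that, given a multiset of $\mu$ points, outputs a point between their minimum and maximum with probability $1-\beta$. It is $(\varepsilon,\delta)$-DP with respect to replacing one point.

### 2.3 Hierarchies

Let $\mathcal H=T_1\times\dots\times T_d$, where each $T_i$ is a finite rooted tree. We write $q\le p$, and say that $q$ is *below* $p$, if each $q_i$ is a descendant of $p_i$ or equal to it. A dataset $X$ is a multiset of tuples of leaves. Accuracy is required when $|X|\le n$.

**Definition 2.3.1 (Counts)** The *unconditional count* $f_X(p)$ is the number of records $x\le p$. Given $\mathcal S\subseteq\mathcal H$, a record $x\le p$ is *residual at* $p$ if no $q\in\mathcal S$ satisfies $x\le q<p$. The *residual count* $F_{X,\mathcal S}(p)$ is the number of records that are residual at $p$.

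**Definition 2.3.2 (Approximate HHH)** A set $\mathcal S$ is *$\alpha$-valid* for $X$ if $F_{X,\mathcal S}(p)\ge\tau-\alpha$ for all $p\in\mathcal S$, and $F_{X,\mathcal S}(p)\le\tau+\alpha$ for all $p\notin\mathcal S$. The nodes of $\mathcal S$ are called *selected*.

This is the coverage condition of [2: Definition 2.3.6], applied to the conditioned counts of [24: Definition 2.4].

## 3 Releasing Residual Counts

### 3.1 Two First Attempts

One approach is to release all unconditional counts and post-process them. But a residual count can combine many unconditional counts, and their errors accumulate. By Corollary 1.2.4, this approach cannot keep the error polylogarithmic in three dimensions.

Another is to test each node with fresh noise, as in [2], and to charge a record whenever it is residual at a selected node. A record may then be charged along a whole antichain. In two dimensions this gives error about $\sqrt{h_2}/\varepsilon$.

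### 3.2 Our Approach

The nodes at which a record is residual form a staircase-shaped region, and the second attempt pays for each of its corners. We split the staircase into a part that is the same for a whole group of records and a part that depends on the record. The common part is a function of the output so far, so it costs no privacy. The other part has only $O(W)$ corners, and we pay for those using correlated noise.

We first shrink each tree to $O(n)$ nodes, so that logarithms of the domain size become logarithms of $n$.

### 3.3 Shrinking The Hierarchy

Reducing the domain by private quantiles is a known idea [3, 13]. We check that it preserves residual counts.

A subset $T_i'\subseteq T_i$ that contains the root is itself a tree under the ancestor order, of height at most $h_i$. Given $\mathcal H'=\prod_iT_i'$, we move each record to its lowest ancestor in $\mathcal H'$. This changes neither $f_X(p)$ nor $F_{X,\mathcal S}(p)$ for $p\in\mathcal H'$ and $\mathcal S\subseteq\mathcal H'$.

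**Lemma 3.3.1 (Skeleton)** There is an $(\varepsilon,\delta)$-DP algorithm that outputs such an $\mathcal H'$, always with $|T_i'|\le4n$, and a partial map $p\mapsto p^-\le p$ from $\mathcal H$ to $\mathcal H'$. For some $\gamma=O(\Lambda^4/\varepsilon)$, the following hold with probability $1-\beta$.

1. If $p^-$ is defined then $f_X(p)-f_X(p^-)\le\gamma$. Otherwise $f_X(p)\le\gamma$.
2. Every $\mathcal S\subseteq\mathcal H'$ that is $\alpha$-valid in $\mathcal H'$ is $(\alpha+\gamma)$-valid in $\mathcal H$.

*Proof.* Let $L=\lceil\log_2n\rceil$. Let $\mu=O(\Lambda^4/\varepsilon)$ be the sample size in Theorem 2.2.2 for privacy $(\varepsilon/dL,\delta/dL)$ and failure probability $\beta/2dn$.

Treat each tree separately, with its leaves in depth-first order. We maintain a set of leaves called *splitters*, initially empty. A *gap* is a maximal nonempty interval of leaves without a splitter. In each of $L$ rounds, do the following for every gap. Suppose it holds $s$ records. Add $\mu$ copies of its first leaf, sort, and run the interior point algorithm on positions $\lfloor s/2\rfloor+1,\dots,\lfloor s/2\rfloor+\mu$. Clamp the result to the gap and make it a splitter.

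Given the earlier splitters, an extra record affects one gap, where it changes the chosen multiset by at most one replacement. Composition over the $dL$ rounds gives privacy.

Each tree gets fewer than $2n$ splitters, so all calls succeed with probability $1-\beta$. A successful call leaves at most $s/2+\mu$ records strictly on either side of the splitter. Every final gap therefore holds at most $2\mu+1$ records.

Let $T_i'$ consist of the root, the splitters and their lowest common ancestors. Then $|T'_i|\le4n$. If $v\in T_i$ has no splitter below it, its leaves lie in one gap. Otherwise let $v^-$ be the lowest common ancestor of the splitters below $v$. The leaves that are below $v$ but not below $v^-$ lie in at most two gaps. Define $p^-$ coordinatewise, whenever all the $p_i^-$ exist. Item 1 follows with $\gamma=2d(2\mu+1)$.

For item 2 we need only bound the residual count of $p\notin\mathcal H'$. If $p^-$ is undefined or selected, that count is at most $\gamma$. Otherwise every record below $p^-$ that is residual at $p$ is also residual at $p^-$. The count is then at most $F_{X,\mathcal S}(p^-)+\gamma\le\tau+\alpha+\gamma$. □

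For the rest of this section all nodes belong to $\mathcal H'$, and records may sit at any node. Put $\lambda=\lfloor\log_24n\rfloor+1$.

### 3.4 The Structure Of Residual Counts

**Lemma 3.4.1 (Hubs)** We can assign to each node $c$ a set $\mathcal D_c$ of nodes below $c$ and a set $\mathcal U_c$ of nodes above $c$, so that:

1. each pair $x\le p$ lies in $\mathcal D_c\times\mathcal U_c$ for exactly one $c$;
2. each node lies in at most $\lambda^d$ of the sets $\mathcal D_c$ and at most $\lambda^d$ of the sets $\mathcal U_c$;
3. $\mathcal U_c$ is a product of $d$ upward paths, the $i$th of which starts at $c_i$.

*Proof.* In one tree, remove a centroid and recurse on the components. If $c$ is chosen in component $C$, let $\mathcal D_c$ and $\mathcal U_c$ be its descendants and its ancestors in $C$, both including $c$. Component sizes halve, so a node lies in at most $\lambda$ components. A pair $x\le p$ lies in $\mathcal D_c\times\mathcal U_c$ exactly when $c$ is the first node removed from the path between them. Now take products over the $d$ trees. □

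Fix any set $\mathcal S$. For $x\in\mathcal D_c$ and $p\in\mathcal U_c$ define

$$\chi_c(p):=\mathbb 1[\text{no }q\in\mathcal S\text{ has }c\le q<p],$$

$$\psi^{(i)}_{x,c}(p):=\mathbb 1[\text{no }q\in\mathcal S\text{ has }x\le q\le p\text{ and }q_i<c_i],\qquad \psi_{x,c}:=\prod_{i=1}^d\psi^{(i)}_{x,c}.$$

If $x\le q\le p$, then $q_i$ and $c_i$ are both ancestors of $x_i$, so they are comparable. Hence either $q\ge c$, or $q_i<c_i$ for some $i$. In the second case $q\neq p$. So $x$ is residual at $p$ exactly when $\chi_c(p)\psi_{x,c}(p)=1$, and

$$F_{X,\mathcal S}(p)=\sum_{c:\,p\in\mathcal U_c}\chi_c(p)\sum_{x\in X\cap\mathcal D_c}\psi_{x,c}(p).\tag{1}$$

The factor $\chi_c$ does not involve the record. Each $\psi^{(i)}_{x,c}$ is non-increasing in $p$. Moreover *$\psi^{(i)}_{x,c}$ does not depend on $p_i$*, since $q_i<c_i$ already implies $q_i\le p_i$. This missing coordinate saves us a dimension.

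Identify $\mathcal U_c$ with a grid $[k_1]\times\dots\times[k_d]$, where $k_i\le\min\{h_i+1,4n\}$. Extend any function $\psi$ on the grid by zero wherever some coordinate is $0$, and put

$$\nabla\psi(t):=\sum_{e\in\{0,1\}^d}(-1)^{\|e\|_1}\psi(t-e).$$

By telescoping, $\psi(p)=\sum_{t\le p}\nabla\psi(t)$. We call a grid point $t$ a *corner* of $\psi$ if $\nabla\psi(t)\ne0$.

**Lemma 3.4.2 (Few Corners)** For every $\mathcal S$, $c$ and $x\in\mathcal D_c$, the function $\psi=\psi_{x,c}$ has at most $d\,8^dW$ corners.

*Proof.* Let $t$ be a corner and let $j\in[d]$. Pair up the terms of $\nabla\psi(t)$ along direction $j$. Some pair does not cancel, so there is $s\in t-\{0,1\}^d$ with $s_j=t_j$ and $\psi(s-e_j)\ne\psi(s)$. All coordinates of $s$ are positive. By monotonicity,

$$t_j=1,\qquad\text{or}\qquad\psi(s-e_j)=1\ \text{ and }\ \psi(s)=0.\tag{2}$$

Apply (2) with $j=1$. In the second case some factor $\psi^{(i)}$ drops from $1$ to $0$ between $s-e_1$ and $s$. Here $i\ne1$, because $\psi^{(1)}$ ignores coordinate $1$. Call such an $i$ the *type* of $t$. If $t_1=1$, let the type be $2$.

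To count the corners of type $i$, first choose $t_j$ for all $j\notin\{1,i\}$. There are at most $\prod_{j\ne1,i}(h_j+1)\le2^dW$ choices, since $h_i\ge h_d$.

Next, either $t_1=1$, or $t_1$ is the first zero of $\psi^{(i)}$ on the line through $s$ in direction $1$. That zero does not depend on $s_i$, and the coordinates $s_j$ with $j\notin\{1,i\}$ have at most $2^{d-2}$ possible values together. So $t_1$ has at most $2^d$ possible values.

Now only $t_i$ remains. By (2) with $j=i$, it is either $1$ or the first zero of $\psi$ on one of at most $2^{d-1}$ known lines. So it too has at most $2^d$ possible values. Summing over the types proves the lemma. □

### 3.5 The Algorithm

We apply the binary tree mechanism [12, 4] to the differences $\nabla\psi$. For a positive integer $t$, let $t^\flat$ be $t$ with its lowest nonzero bit cleared. For a grid point $t$, let $B(t)=\prod_i(t_i^\flat,t_i]$. Every prefix $\prod_i[p_i]$ is a disjoint union of boxes $B(t)$, for $t$ in a set $\mathcal I(p)$ of at most $\lambda^d$ points $t\le p$. Every grid point lies in at most $\lambda^d$ boxes, at most one of each shape. Define

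$$a_{x,c}(t):=\sum_{s\in B(t)}\nabla\psi_{x,c}(s).$$

This sum telescopes to a signed sum of $2^d$ values of $\psi_{x,c}$ at points below $t$. Hence $|a_{x,c}(t)|\le2^d$, and $a_{x,c}(t)$ depends only on which nodes *strictly* below $t$ are selected. By Lemmas 3.4.1 and 3.4.2, every $x$ and every $\mathcal S$ satisfy

$$\sum_{c:\,x\in\mathcal D_c}\ \sum_{t\in\mathcal U_c}a_{x,c}(t)^2\ \le\ \lambda^d\cdot d\,8^dW\cdot\lambda^d\cdot4^d\ =:K.\tag{3}$$

**Algorithm 1: DP-HHH With Correlated Noise**

**Input:** A dataset $X$ on $\mathcal H'$, a threshold $\tau$, and privacy parameters $\varepsilon,\delta$.

1. Set $\mathcal S=\emptyset$ and $\sigma=\sqrt{8K\ln(1/\delta)}/\varepsilon$.
2. Visit the nodes in a fixed bottom-up order. At node $p$:
   - For each $c$ with $p\in\mathcal U_c$, draw $\xi_c(p)\sim N(0,\sigma^2)$ and set $Y_c(p)=\xi_c(p)+\sum_{x\in X\cap\mathcal D_c}a_{x,c}(p)$.
   - Set $\tilde F(p)=\sum_{c:\,p\in\mathcal U_c}\chi_c(p)\sum_{t\in\mathcal I(p)}Y_c(t)$, where $\mathcal I(p)$ is taken in the grid $\mathcal U_c$.
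   - If $\tilde F(p)\ge\tau$, add $p$ to $\mathcal S$.
3. Output $\mathcal S$ and $\tilde F$.

**Theorem 3.5.1 (Privacy)** Algorithm 1 is $(\varepsilon,\delta)$-DP.

*Proof.* We use individual privacy accounting in the style of Feldman and Zrnic [16]. The output is a function of the sequence of measurements $Y_c(p)$, which we index by $r$. Let two datasets differ in the record $x$. Given the earlier measurements, the $r$th is Gaussian under both datasets. The two means differ by $a_r$, which is $a_{x,c}(p)$ if $x\in\mathcal D_c$ and $0$ otherwise. So $a_r$ is determined by the earlier measurements, and $\sum_ra_r^2\le K$ on every transcript by (3).

For either order of the two datasets,

$$\mathcal L=\sum_r\frac{a_r^2}{2\sigma^2}+Z,\qquad Z=\pm\sum_r\frac{a_r\xi_r}{\sigma^2}.$$

Conditioning one step at a time shows that $\exp(\theta Z-\theta^2\sum_ra_r^2/2\sigma^2)$ has mean $1$. Therefore $\mathbb Ee^{\theta Z}\le e^{\theta^2K/2\sigma^2}$ for all $\theta$. With probability at least $1-\delta$ we thus have $Z\le\sqrt{2K\ln(1/\delta)}/\sigma=\varepsilon/2$. Also $K/2\sigma^2\le\varepsilon/2$. □

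**Theorem 3.5.2 (Coverage And Error)** With probability $1-\beta$, every $p\in\mathcal H'$ has $|\tilde F(p)-F_{X,\mathcal S}(p)|\le\alpha$, where $\alpha=O(\Lambda^{5d/2+1}\sqrt W/\varepsilon)$. In particular $\mathcal S$ is $\alpha$-valid in $\mathcal H'$.

*Proof.* We have $\sum_{t\in\mathcal I(p)}a_{x,c}(t)=\psi_{x,c}(p)$. So by (1),

$$\tilde F(p)-F_{X,\mathcal S}(p)=\sum_{c:\,p\in\mathcal U_c}\chi_c(p)\sum_{t\in\mathcal I(p)}\xi_c(t).$$

There are at most $(4n)^{2d}$ inner sums. Each has a fixed index set, so it is Gaussian with variance at most $\lambda^d\sigma^2$. With probability $1-\beta$ all of them are at most $\lambda^{d/2}\sigma\sqrt{2\ln(2(4n)^{2d}/\beta)}$ in absolute value. Whatever the values of $\chi_c(p)$, the error is at most $\lambda^d$ times this. Finally $\sigma=O(\lambda^d\sqrt{W\ln(1/\delta)}/\varepsilon)$. □

> **Remark:** If Algorithm 1 never selects a node, both proofs still apply, and $\tilde F$ estimates $f_X$ on $\mathcal H'$. By Lemma 3.3.1, we can then estimate $f_X(p)$ for any $p\in\mathcal H$ by $\tilde F(p^-)$, or by $0$ if $p^-$ is undefined. The additional error is at most $\gamma$.

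## 4 Small Thresholds

### 4.1 Technical Overview

When $\varepsilon\tau<W$ we ignore the geometry and treat residual counts as adaptively chosen counting queries. Only counts near $\tau$ must be accurate, so relative error suffices. Ghazi et al. [18] obtain relative error by multiplicative weights, for a workload that is given in advance. Our queries depend on earlier answers, so we need an online version.

We combine private multiplicative weights [19] with the per-record charging of [21, 7]. (Nikolov and Tang [25] also apply target charging to online query release.) The potential argument bounds the number of updates that touch an *average* record, whereas privacy needs a bound for *every* record. We therefore promote a domain element to a fresh copy of the algorithm, called a layer, once it has been touched $J$ times. At most half of the records in a layer are promoted, so logarithmically many layers suffice.

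### 4.2 Adaptive Queries With Relative Error

Let $X$ be a dataset on a finite set $\mathcal V$, let $Q$ bound the number of queries, and let $\zeta\in(0,1/4]$. Put $L=\lfloor\log_2n\rfloor+1$ and

$$J=\left\lceil\frac{4\ln(n|\mathcal V|)}{\zeta^2}\right\rceil,\qquad \eta=\frac{\varepsilon}{16\sqrt{(LJ+\ln\frac1\delta)\ln\frac1\delta}},\qquad E=\frac1\eta\ln\frac{L(Q+J|\mathcal V|)}{\beta}.$$

**Algorithm 2: Layered Multiplicative Weights**

Every element of $\mathcal V$ starts in layer $0$. Each layer $l<L$ has weights $w_l(u)$, initially $1/|\mathcal V|$. Given a query $R\subseteq\mathcal V$, process the layers $l=0,\dots,L-1$ in order:

1. Let $R_l$ be the set of elements of $R$ now in layer $l$, and let $v_l=w_l(R_l)$. If $R_l$ is empty, go to the next layer.
2. *Test.* Draw $\hat r=X(R_l)+\mathsf{Lap}(1/\eta)$. The outcome is *up* if $\hat r>(1+2\zeta)v_l+E$, *down* if $\hat r<(1-2\zeta)v_l-E$, and *pass* otherwise. On a pass, go to the next layer.
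3. *Update.* Multiply $w_l$ on $R_l$ by $e^{\zeta}$ for up, or by $e^{-\zeta}$ for down. Move to layer $l+1$ every element that has now been in $J$ updates of layer $l$. Return to step 1.

Answer with the sum of the final values $v_l$.

Each element is in at most $LJ$ updates. So every run makes at most $L(Q+J|\mathcal V|)$ tests.

**Theorem 4.2.1 (Privacy)** Algorithm 2 is $(\varepsilon,\delta)$-DP for adaptively chosen queries.

*Proof.* The answers are determined by the queries and the test outcomes. Let two datasets differ in the record $x$. A test with $x\notin R_l$ has no privacy loss. Consider any other test. Let $P,P'$ be the conditional laws of its outcome under the two datasets, in either order, and let $\rho=P/P'\in[e^{-\eta},e^\eta]$. Let $\pi$ be the probability of an update under $P$.

Put $\Delta=1/\rho-1$. Then $\mathbb E_P\Delta=0$ and $|\Delta|\le2\eta$. It follows that $|P(\text{pass})\Delta(\text{pass})|\le2\eta\pi$, and hence $\mathbb E_P\Delta^2\le8\eta^2\pi$.

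Let $\theta=2\ln(1/\delta)/\varepsilon\ge1$ and $\kappa=64\theta^2\eta^2$. The choice of $\eta$ gives $\theta\eta\le1/8$, $\kappa\le1$ and $\kappa LJ\le\ln(1/\delta)$. By Taylor's theorem, $\rho^\theta=(1+\Delta)^{-\theta}\le1-\theta\Delta+2\theta^2\Delta^2$. So $\mathbb E_P\rho^\theta\le1+\kappa\pi/4$. Since $\rho^\theta\ge1/2$ and $1-e^{-\kappa}\ge\kappa/2$,

$$\mathbb E_P\left[\rho^\theta e^{-\kappa\mathbb 1[\text{update}]}\right]\le1+\frac{\kappa\pi}4-\frac\kappa2\cdot\frac\pi2=1.$$

The product of these factors over the tests involving $x$ is therefore a supermartingale. At most $LJ$ of those tests are updates, so $\mathbb Ee^{\theta\mathcal L}\le e^{\kappa LJ}\le1/\delta$. Markov's inequality gives $\Pr[\mathcal L>\varepsilon]\le e^{-\theta\varepsilon}/\delta=\delta$. □

**Theorem 4.2.2 (Error)** With probability $1-\beta$, every query $R$ is answered to within $4\zeta X(R)+4LE$.

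*Proof.* With probability $1-\beta$ every noise value is at most $E$ in absolute value. Fix such a run. Let $\mathcal V_l$ be the set of elements that ever enter layer $l$, and let $n_l=X(\mathcal V_l)$. We claim that $n_{l+1}\le n_l/2$. This is clear if $n_l=0$. Otherwise consider

$$\Phi=\sum_{u\in\mathcal V_l}\left(X(u)\ln\frac{X(u)}{w_l(u)}-X(u)+w_l(u)\right)\ge0,$$

which starts at no more than $n_l\ln(n|\mathcal V|)$. For a test in layer $l$, write $r=X(R_l)$ and $v=v_l$.

- On *up* we have $r>(1+2\zeta)v$. Then $\Phi$ falls by $\zeta r-(e^\zeta-1)v\ge\zeta(r-(1+\zeta)v)\ge\zeta^2r/2$.
- On *down* we have $r<(1-2\zeta)v$. Then $\Phi$ falls by $(1-e^{-\zeta})v-\zeta r\ge\zeta((1-\zeta)v-r)\ge\zeta^2r$.

So the values $r$ over all updates of layer $l$ sum to at most $2n_l\ln(n|\mathcal V|)/\zeta^2\le Jn_l/2$. Each promoted record contributes $J$ to this sum, which proves the claim. As $2^L>n$, no record reaches layer $L$.

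The final sets $R_l$ of a query thus partition the records in $R$. On a pass we have $|r-v|\le2\zeta v+2E$. This gives $v\le2r+4E$, and so $|r-v|\le4\zeta r+4E$. Summing over the layers finishes the proof. □

### 4.3 Proof Of Theorem 1.2.1

We run each stage with a third of $\varepsilon$, $\delta$ and $\beta$. First compute $\mathcal H'$ by Lemma 3.3.1. For the bound in terms of $W$, run Algorithm 1 once for the heavy hitters and once without selection for the unconditional counts.

If $\varepsilon\tau<W$, we may instead run Algorithm 2 with $\mathcal V=\mathcal H'$, $Q=|\mathcal H'|$ and $\zeta=1/(8\sqrt{\varepsilon\tau})$. Visit the nodes bottom-up. At $p$, query the set of positions that are residual at $p$, and select $p$ if the answer is at least $\tau$. The additive error is $B=4LE=O(\Lambda^{7/2}\sqrt{\tau/\varepsilon})$. Writing $F=F_{X,\mathcal S}(p)$, we have

$$p\in\mathcal S\ \Rightarrow\ F\ge\frac{\tau-B}{1+4\zeta}\ge\tau-4\zeta\tau-B,\qquad p\notin\mathcal S\ \Rightarrow\ F\le\frac{\tau+B}{1-4\zeta}\le\tau+8\zeta\tau+2B.$$

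Here $8\zeta\tau=\sqrt{\tau/\varepsilon}$. For either algorithm, passing from $\mathcal H'$ to $\mathcal H$ adds $O(\Lambda^4/\varepsilon)$ to the error. □

Once $\mathcal H'$ is built, both algorithms use $n^{O(d)}$ arithmetic operations.

## 5 Lower Bounds

### 5.1 Technical Overview

We use public records to force chosen nodes into every valid output. A forced node hides some secret records from one ancestor, and leaves them visible to an incomparable ancestor. In three dimensions this lets us place an arbitrary subset-sum query at each node of an antichain. The output then reveals how each subset sum compares with a threshold. A reconstruction attack in the style of Dinur and Nissim [11] and Dwork and Yekhanin [15] completes the proof.

Throughout this section $\delta\le\varepsilon/100$, $\beta\le1/10$, $n\ge2\tau$ and $g=\lfloor1/\varepsilon\rfloor$.

**Lemma 5.1.1 (Baseline)** Every $(\varepsilon,\delta)$-DP algorithm for HHH has error $\alpha\ge g$.

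*Proof.* Suppose $\alpha<g$. A tuple of leaves must be selected if the dataset is $\tau+g$ copies of it, and must not be selected if the dataset is $\tau-g$ copies. Group privacy gives $0.9\le e^2(0.1+0.02)$, which is false. □

### 5.2 Reconstruction From Comparisons

Let $z\in\{0,1\}^m$. A *comparison* is a pair $(R,\theta)$, where $R\subseteq[m]$ and $\theta\in[0,gm]$ is an integer. The answer "yes" is *$\alpha$-correct* if $g\,z(R)\ge\theta-\alpha$. The answer "no" is *$\alpha$-correct* if $g\,z(R)\le\theta+\alpha$. We identify the rows of a 0/1 matrix with sets.

**Lemma 5.2.1 (Reconstruction)** Let $m\ge40000$ and $\alpha\le g\sqrt m/400$. Let $A$ be a 0/1 matrix with $m$ columns and at most $4m$ rows, such that $\|Av\|_2^2\ge m\|v\|_2^2/4$ for all $v$. We can choose at most $C_0=32001$ comparisons $(R,\theta)$ for each row $R$ with the following property.

Let $(X_z)$ be datasets such that flipping one bit of $z$ adds or removes $g$ records. Then no $(\varepsilon,\delta)$-DP algorithm can, on every $X_z$, answer all the comparisons $\alpha$-correctly with probability $9/10$.

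*Proof.* Let $\Delta=\lfloor g\sqrt m/200\rfloor\ge g\sqrt m/400$. For a row $R$, let $I_R$ be the set of points of $[0,gm]$ within $40g\sqrt m$ of $g|R|/2$. Use as thresholds all multiples of $\Delta$ in $I_R$. There are at most $C_0$ of them.

Suppose that such an algorithm exists, and let $z$ be uniform. Put $y_R=g\,z(R)$, and let $\bar y_R$ be the point of $I_R$ nearest to $y_R$. The fourth central moment of $y_R$ is at most $3g^4m^2/16$. Hence

$$\mathbb E(y_R-\bar y_R)^2\le\frac{3g^4m^2/16}{1600\,g^2m}\le\frac{g^2m}{8000}.$$

Let $\hat y_R$ be any point of $I_R$ that, in the role of $g\,z(R)$, would make all the answers for $R$ correct. If there is none, choose it arbitrarily. Let $\mathcal G$ be the event that all answers are correct. On $\mathcal G$, the point $\bar y_R$ qualifies. Two qualifying points differ by at most $2\alpha+\Delta\le3\Delta$, since otherwise some threshold lies between them at distance more than $\alpha$ from both. Therefore

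$$\mathbb E\left[\mathbb 1_{\mathcal G}\|\hat y-y\|_2^2\right]\le4m\left(18\Delta^2+\frac{2g^2m}{8000}\right)\le0.0028\,g^2m^2.$$

Let $\hat z\in\{0,1\}^m$ minimise $\|gA\hat z-\hat y\|_2$. Then $\|gA(\hat z-z)\|_2\le2\|\hat y-y\|_2$, so $\|\hat z-z\|_2^2\le16\|\hat y-y\|_2^2/(g^2m)$. The expected number of wrong bits is at most $0.045m+0.1m<m/4$.

On the other hand, group privacy over $g$ records holds with parameters $(1,e/100)$. So each bit is wrong with probability at least $(1-e/100)/(1+e)>1/4$. This is a contradiction. □

For $m$ a power of two, take an $m\times m$ Hadamard matrix. Let $A_m$ have $2m$ rows, namely the set of positive entries and the set of negative entries of each Hadamard row. Then $\|A_mv\|_2^2\ge m\|v\|_2^2/2$. So the hypothesis on $A$ holds for $A_m$, and also for $A_a\otimes A_a$ with $m=a^2$.

### 5.3 Spines

In a branching tree $T_i$, fix a deepest leaf $u_i(0)$ and let $u_i(s)$ be its ancestor $s$ steps up. Put $\ell_i(0)=u_i(0)$. For $s\ge1$, let $\ell_i(s)$ be a leaf that is below $u_i(s)$ but not below $u_i(s-1)$. For a vector $s$, write $u(s)$ and $\ell(s)$ for the corresponding tuples. We use four immediate facts.

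- $\ell(s)\le u(t)$ if and only if $s\le t$.
- Every tuple above $\ell(0)$ has the form $u(t)$.
- The least tuple above both $\ell(s)$ and $\ell(s+\mathbf 1)$ is $u(s+\mathbf 1)$.
- If $\ell_i(s)\le v<u_i(s)$, then $v$ is above no $\ell_i(s')$ with $s'\ne s$.

Also, a grid with sides $k_1,\dots,k_r$ contains an antichain of size at least $\prod_ik_i/\sum_ik_i$, namely its largest set of points with a common coordinate sum.

### 5.4 Proof Of Theorem 1.2.2

Let $m$ be the largest power of two not exceeding $c\cdot\min\{W,\varepsilon\tau,\sqrt{n/\tau},\nu\}$, where $c>0$ is a small constant. If there is none, or if $m<40000$, then Lemma 5.1.1 suffices. Otherwise $W>1$, so $d\ge3$ and $h_2\ge2$. Suppose that an algorithm has error $\alpha\le g\sqrt m/400$.

We may assume that $h_1,\dots,h_{d-1}\ge2$. Indeed, a coordinate $i<d$ of height one can be deleted by giving all records the same leaf there and looking only at nodes with that leaf. This does not change $W$.

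List the comparisons that Lemma 5.2.1 gives for $A_m$ as $(R_j,\theta_j)$, for $j\in[k]$ with $k=2C_0m$, repeating some if necessary. The grid $\prod_{i<d}\{0,\dots,\lfloor(h_i-2)/3\rfloor\}$ has an antichain of size $\Omega(W)$. For small $c$ we can therefore choose an antichain $t^1,\dots,t^k$ in it. No $t^j$ is zero. In $T_d$, choose disjoint pairs of sibling leaves $y_i,y_i'$ for $i\in[m]$, and one further leaf $y_*$.

Below, $u$ and $\ell$ refer to the first $d-1$ coordinates. The dataset $X_z$ has three kinds of records.

- **Secrets.** For each $i$, there are $gz_i$ records at $(\ell(0),y_i)$.
- **Piles.** For each $j$ and each $i\notin R_j$, there are $\lceil0.6\tau\rceil$ records at each of $(\ell(3t^j),y_i)$, $(\ell(3t^j),y_i')$ and $(\ell(3t^j+\mathbf 1),y_i)$.
- **Offsets.** For each $j$, there are $\tau-\theta_j$ records at $o_j=(\ell(3t^j+2\cdot\mathbf 1),y_*)$.

For small $c$ we have $gm\le\tau/10$ and $|X_z|=O(m^2\tau)\le n$. In particular $\alpha<\tau/10$. Let $p_j=(u(3t^j+2\cdot\mathbf 1),\mathrm{root})$. Answer comparison $j$ with "yes" exactly when some selected node $q$ has $o_j\le q\le p_j$. We show that this answer is $\alpha$-correct whenever $\mathcal S$ is $\alpha$-valid, which contradicts Lemma 5.2.1.

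Fix $j$, write $s=3t^j$, and consider only nodes below $p_j$. By the antichain property, the records below $p_j$ are the secrets together with the piles and the offset of index $j$.

*Step 1: forced nodes.* Consider a node whose last coordinate is $y_i$ or $y_i'$, and which is above at most one pile. It has count at most $0.8\tau$, so it is not selected. For $i\notin R_j$ let

$$q_i=(u(s+\mathbf 1),\,y_i),\qquad q_i'=(\ell(s),\,\mathrm{parent}(y_i)).$$

Each of these is the least common ancestor of two piles. Every node strictly below it and above one of those two piles is of the kind just excluded. So $q_i$ and $q_i'$ have residual count at least $1.2\tau$, and both are selected.

*Step 2: no pile record is residual at $q=(u(t),v)$ if $v$ is internal.* If the pile at $(\ell(s+\mathbf 1),y_i)$ is below $q$, then $q_i<q$. If a pile at $(\ell(s),y_i)$ or $(\ell(s),y_i')$ is below $q$, then $q_i'\le q$. This inequality is strict, because $s\ne0$ implies $\ell(s)\ne u(t)$.

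*Step 3: the answer "yes".* Let $q$ be selected, with $o_j\le q\le p_j$. Suppose first that $q=(u(s+2\cdot\mathbf 1),v)$ with $v$ internal. Then Step 2 removes the piles, and $q_i$ removes secret $i$ for each $i\notin R_j$. For any other $q$, only offset records lie below it. In both cases

$$\tau-\alpha\le F_{X_z,\mathcal S}(q)\le\tau-\theta_j+g\,z(R_j).$$

*Step 4: the answer "no".* Now $p_j$ is not selected, and the offset is residual at $p_j$. Let $i\in R_j$, and consider a node $(u(t),v)$ above the position of secret $i$. If $v=y_i$, it is not selected, by Step 1. If it is above $o_j$, it is not selected, by assumption. Otherwise Step 2 bounds its residual count by $gm<\tau-\alpha$, so again it is not selected. Thus secret $i$ is residual at $p_j$, and

$$\tau-\theta_j+g\,z(R_j)\le F_{X_z,\mathcal S}(p_j)\le\tau+\alpha.$$

In both cases the answer is $\alpha$-correct. □

### 5.5 Proof Of Theorem 1.2.3

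The previous construction spends about $\tau$ records on each forced node. With four or more dimensions, all forced nodes can share one large pile.

Write $d=2r$. Let $a$ be the largest power of two such that $m=a^2$ is at most $c\cdot\min\{h^{d-2},\sqrt{\varepsilon\tau}\}$, for a small constant $c>0$. By Lemma 5.1.1 we may assume that $a$ exists and that $m\ge40000$. Suppose that an algorithm has error $\alpha\le g\sqrt m/400$. Put $G=gm>\alpha$.

Let $R_1,\dots,R_k$ list every row of $A_a$ exactly $C_0$ times, so that $k=2C_0a$. Choose integers $\theta_{jj'}\in[0,G]$ so that the pairs $(R_j\times R_{j'},\theta_{jj'})$ include all the comparisons that Lemma 5.2.1 gives for $A_a\otimes A_a$.

Let $b=\lfloor h/2\rfloor-1$. For small $c$ there are antichains $\sigma_1,\dots,\sigma_a$ in $\{1,\dots,b\}^r$ and $\omega_1,\dots,\omega_k$ in $\{b+3,\dots,2b+2\}^r$. Let $\pi=(b+1,0,\dots,0)\in\mathbb Z^r$. The *triggers* are the vectors

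$$(\sigma_i,\omega_j)\ \text{ for }i\notin R_j,\qquad(\omega_{j'},\sigma_{i'})\ \text{ for }i'\notin R_{j'},\qquad(\pi,\pi).$$

Since $r\ge2$, they form an antichain. Now $u$ and $\ell$ refer to all $d$ coordinates. For $z\in\{0,1\}^{[a]\times[a]}$, the dataset $X_z$ contains:

- two **bases** of $\tau-2G$ records each, the first at $\ell(0)$ and the second at $\ell((b+2)\mathbf 1)$;
- $gz_{ii'}$ **secret** records at each $\ell(\sigma_i,\sigma_{i'})$;
- $3G$ **trigger** records at $\ell(t)$ for each trigger $t$;
- $2G-\theta_{jj'}$ **offset** records at each $\ell(\omega_{j'},\omega_j)$.

There are $O(gm^2)$ records outside the bases, which is at most $\tau/2$ for small $c$. So $|X_z|\le3\tau\le n$, and $\alpha<G<\tau/2$. Let $\mathcal S$ be $\alpha$-valid. A node above neither base has count at most $\tau/2$, so it is not selected.

*Forced nodes.* If $s$ dominates no trigger, then only the first base and secrets can lie below $u(s)$. Its count is at most $\tau-G$, so it is not selected. Now let $t$ be a trigger. The second base is not below $u(t)$, and no vector $s<t$ dominates a trigger. So no node strictly below $u(t)$ is selected. The residual count of $u(t)$ is then at least $\tau+G$, and it is selected.

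Consequently, if $s$ strictly dominates a trigger, then neither the first base nor any trigger record is residual at $u(s)$.

*Other nodes.* Let $p=u(\omega_{j'},\omega_j)$, and let $q<p$ be any node that is not $u(t)$ for a trigger $t$. We claim that $q$ is not selected.

Suppose $q=u(s)$. Then no offset is below $q$. By the above, either its count is at most $\tau-G$, or only the second base and secrets can be residual at it. Either way its residual count is at most $\tau-G$.

Suppose instead that $q$ is not of this form. Then it is not above the first base. If it is above the second base, then in some coordinate $i$ we have $\ell_i(b+2)\le q_i<u_i(b+2)$. No other record uses the index $b+2$, so the count of $q$ is $\tau-2G$. This proves the claim.

The selected nodes strictly below $p$ are therefore $u(\pi,\pi)$, the nodes $u(\sigma_i,\omega_j)$ for $i\notin R_j$, and the nodes $u(\omega_{j'},\sigma_{i'})$ for $i'\notin R_{j'}$. They remove the first base, the trigger records, and exactly the secrets outside $R_j\times R_{j'}$. Hence

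$$F_{X_z,\mathcal S}(p)=\tau-\theta_{jj'}+g\,z(R_j\times R_{j'}).$$

Answering "yes" exactly when $p\in\mathcal S$ is thus $\alpha$-correct for every pair $(j,j')$. This contradicts Lemma 5.2.1. □

## References

[1] E. Bao, G. Cormode, X. Xiao, T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075.

[2] A. Biswas, G. Cormode, Y. Kanza, D. Srivastava, Z. Zhou. Differentially private hierarchical heavy hitters. PODS 2025; corrected version, arXiv, June 2026.

[3] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[4] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[7] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.

[8] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023. The form used here is restated in D. Karni, E. Tsfadia, arXiv:2610.05102.

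[9] G. Cormode, F. Korn, S. Muthukrishnan, D. Srivastava. Finding hierarchical heavy hitters in data streams. VLDB 2003.

[10] G. Cormode, F. Korn, S. Muthukrishnan, D. Srivastava. Diamond in the rough: Finding hierarchical heavy hitters in multi-dimensional data. SIGMOD 2004.

[11] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.

[12] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[13] C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.

[14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[15] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.

[16] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

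[17] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. ICALP 2023.

[18] B. Ghazi et al. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.

[19] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[20] J. Hershberger, N. Shrivastava, S. Suri, C. Tóth. Space complexity of hierarchical heavy hitters in multi-dimensional data streams. PODS 2005.

[21] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.

[22] C. J. Lebeda, D. Erb, T. Cebere, A. Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756.

[23] C. J. Lebeda, H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697.

[24] M. Mitzenmacher, T. Steinke, J. Thaler. Hierarchical heavy hitters with the Space Saving algorithm. ALENEX 2012; arXiv:1102.5540.

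[25] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602.
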